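# A Short Convergence Proof for a GSOR Method for Generalised Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang & Ma gave parameter ranges in which their generalised successive overrelaxation method for saddle point problems converges, when the (2,2) block is zero or a positive multiple of the preconditioning matrix. Their theorem is proved here in full by a short, self-contained argument. After a Cayley transform of the eigenvalue, both ranges can be read off from the real and imaginary parts of one scalar equation.

**AMS subject classifications**: 65F10, 65F50

**Key words**: Generalised saddle point problem, successive overrelaxation, Cayley transform, convergence analysis.

## 1. Introduction

We are concerned with the linear system

$$\begin{pmatrix} A & B \\ -B^T & C \end{pmatrix}\begin{pmatrix} x \\ y \end{pmatrix}=\begin{pmatrix} b \\ -q \end{pmatrix}, \tag{1.1}$$

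known as the generalised saddle point problem. Throughout, $A\in R^{m\times m}$ and $C\in R^{n\times n}$ are symmetric, $A$ is positive definite, $C$ is positive semidefinite, and $B\in R^{m\times n}$ has rank $n\le m$. Such systems occur in mixed finite element methods, incompressible flow and constrained least squares; see the survey [3].

Many relaxation schemes are available for (1.1). For $C=0$, Golub *et al.* [5] studied an SOR-like method, and Bai *et al.* [1] added a second relaxation parameter. Bai & Wang [2] extended this approach to parameterised inexact Uzawa methods, and Zhang & Shang [9] combined the Uzawa iteration with SOR sweeps on $A$. Huang & Ma [6] proposed the two-parameter NSOR method, in which the first block is updated by one triangular solve. Their main result [6, Theorem 3.3] gives sufficient conditions for convergence when $C$ is zero or a multiple of the preconditioning matrix $Q$.

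The only proof of that theorem known to us is the original one. It derives a complex quadratic equation for an eigenvalue $\lambda$ of the iteration matrix, quotes a criterion for both roots to lie in the unit disc, and solves the resulting inequalities between complex moduli. Eigenvectors with $B^Tx=0$ are handled separately, using the convergence theorem for the classical SOR method.

In this article, we work with $s=(\lambda+1)/(\lambda-1)$ instead of $\lambda$. If $|\lambda|\ge1$ then $\operatorname{Re}s\ge0$, and the theorem follows on discarding the terms containing $\operatorname{Re}s$ from the real and imaginary parts of the eigenvalue equation. The root criterion, the calculation with moduli, the classical SOR theorem and the separate case $B^Tx=0$ are all avoided.

The ingredients have earlier sources. The preliminary reduction to Rayleigh quotients follows Refs. [2, 6], and is carried out in full below. The Cayley transform is borrowed from a textbook proof of the Ostrowski–Reich theorem on the SOR method [4, 8]. For $C=0$, our transformed equation has the form that arises for damped circulatory systems in mechanics, and the resulting inequality corresponds to the stability criterion of Metelitsyn and Frik (cf. Ref. [7]). None of these results is assumed here.

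We write $x^*$ for the conjugate transpose of a vector $x$, $\rho(H)$ for the spectral radius of a matrix $H$, and $\mathrm i=\sqrt{-1}$.

Section 2 recalls the method and its eigenvalue equations, and Section 3 contains the convergence proof. An example follows in Section 4, and concluding remarks in Section 5.

## 2. The Generalised SOR Method

Write $A=D-L-L^T$, with $D$ diagonal and $L$ strictly lower triangular. The diagonal entries of $A$ are positive, so $D$ is positive definite and the triangular matrix $D-\omega L$ is invertible for every $\omega$.

**The NSOR method** (Huang & Ma [6]). Choose a symmetric positive definite $Q\in R^{n\times n}$ and nonzero real parameters $\omega,\tau$. Starting from any $x^0\in R^m$ and $y^0\in R^n$, iterate

$$\begin{cases} x^{k+1}=x^k+\omega(D-\omega L)^{-1}(b-Ax^k-By^k),\\ y^{k+1}=y^k+\tau Q^{-1}(B^Tx^{k+1}-Cy^k-q).\end{cases} \tag{2.1}$$

The iteration matrix $\mathscr H(\omega,\tau)$ represents one step of (2.1) with $b=0$ and $q=0$. The fixed points of (2.1) are precisely the solutions of (1.1), so the method converges to the solution from every starting point if $\rho(\mathscr H(\omega,\tau))<1$.

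Separating $D-\omega L$ into its symmetric and skew-symmetric parts gives

$$\frac2\omega(D-\omega L)=\kappa D+A-(L-L^T),\qquad\text{where}\quad \kappa=\frac{2-\omega}{\omega}. \tag{2.2}$$

Let $\lambda$ be an eigenvalue of $\mathscr H(\omega,\tau)$, with complex eigenvector $(x^T,y^T)^T$. One homogeneous step of (2.1) then takes $(x,y)$ to $(\lambda x,\lambda y)$, which by (2.2) means that

$$(\lambda-1)\big[\kappa D-(L-L^T)\big]x+(\lambda+1)Ax+2By=0, \tag{2.3}$$

$$(\lambda-1)Qy+\tau Cy=\lambda\tau B^Tx. \tag{2.4}$$

**Lemma 2.1** (cf. Ref. [6])**.** *Every such eigenpair has $x\ne0$ and $\lambda\ne1$.*

*Proof.* If $x=0$, then (2.3) gives $By=0$ and so $y=0$, which is impossible for an eigenvector. If $\lambda=1$, then $Ax+By=0$ and $B^Tx=Cy$, so $0=x^*(Ax+By)=x^*Ax+y^*Cy>0$, a contradiction. □

## 3. Convergence Analysis

For a complex vector $x\neq0$, set

$$\beta=\frac{x^*Ax}{x^*Dx},\qquad \gamma=\frac{x^*BQ^{-1}B^Tx}{x^*Dx},\qquad \ell=\frac{x^*(L-L^T)x}{2\mathrm i\,x^*Dx}. \tag{3.1}$$

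Then $\beta>0$ and $\gamma\ge0$, and $\ell$ is real because $L-L^T$ is real and skew-symmetric. We first show that an eigenvalue of modulus at least one forces an upper bound on $\kappa$.

**Theorem 3.1.** *Let $A$, $B$, $C$ be as in (1.1), let $Q$ be symmetric positive definite, and let $\omega,\tau>0$. Suppose that $\mathscr H(\omega,\tau)$ has an eigenvalue $\lambda$ with $|\lambda|\ge1$ and eigenvector $(x^T,y^T)^T$, and define $\beta,\gamma,\ell$ by (3.1).*

*(a) If $C=0$, then $2\kappa\le\tau\gamma\,(1+4\ell^2/\beta^2)$.*

*(b) If $C=\delta Q$ with $\tau\delta=1$, then $\kappa\le\tau\gamma$.*

*Proof.* By Lemma 2.1 we may put

$$s=\frac{\lambda+1}{\lambda-1}=u+\mathrm iv,\qquad\text{with } v \text{ real and}\quad u=\frac{|\lambda|^2-1}{|\lambda-1|^2}\ge0 .$$

Take $\delta=0$ in case (a), so that $C=\delta Q$ in both cases. The number $\lambda-1+\tau\delta$ is either $\lambda-1$ or $\lambda$, hence nonzero, and (2.4) gives

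$$y=\frac{\lambda\tau}{\lambda-1+\tau\delta}\,Q^{-1}B^Tx .$$

Inserting this in (2.3) and multiplying on the left by $x^*/[(\lambda-1)x^*Dx]$, we obtain

$$\kappa-2\mathrm i\ell+\beta s+\tau\gamma\,\frac{2\lambda}{(\lambda-1)(\lambda-1+\tau\delta)}=0. \tag{3.2}$$

(a) The fraction in (3.2) is $2\lambda/(\lambda-1)^2=(s^2-1)/2$, so the imaginary and real parts of (3.2) read

$$(\beta+\tau\gamma u)\,v=2\ell,\qquad 2\kappa+2\beta u+\tau\gamma u^2=\tau\gamma(1+v^2).$$

Since $u\ge0$, the first equation gives $|v|\le2|\ell|/\beta$. The second then gives

$$2\kappa\le\tau\gamma(1+v^2)\le\tau\gamma(1+4\ell^2/\beta^2).$$

(b) The fraction in (3.2) is $2/(\lambda-1)=s-1$, so the real part of (3.2) reads

$$\kappa+(\beta+\tau\gamma)u=\tau\gamma .$$

Since $u\ge0$, we have $\kappa\le\tau\gamma$. □

Let $\beta_{\min}$ be the minimum of $\beta$, and let $\beta_{\max}$, $\gamma_{\max}$ and $\ell_{\max}$ be the maxima of $\beta$, $\gamma$ and $|\ell|$, all taken over complex unit vectors $x$. These are the constants used in Ref. [6]. As the quotients (3.1) are unchanged by scaling $x$, the same bounds hold for every $x\neq0$. The main theorem now follows.

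**Theorem 3.2** (Huang & Ma [6, Theorem 3.3])**.** *Let $A\in R^{m\times m}$ and $Q\in R^{n\times n}$ be symmetric positive definite, let $C\in R^{n\times n}$ be symmetric positive semidefinite, and let $B\in R^{m\times n}$ have rank $n\le m$. The NSOR method (2.1) converges in each of the following cases:*

*(a) $C=0$, $\ 0<\omega<2$ and*

$$0<\tau<\frac{2\beta_{\min}^2(2-\omega)}{\omega\gamma_{\max}(\beta_{\max}^2+4\ell_{\max}^2)}\,;$$

*(b) $C=\delta Q$ with $\delta\ne0$, $\ \tau\delta=1$ and*

$$0<\omega<\frac{2}{1+\tau\gamma_{\max}}\,.$$

*Proof.* In case (b) the semidefiniteness of $C$ forces $\delta>0$, so $\omega,\tau>0$ in both cases. For every $x\ne0$, the respective hypotheses give

$$\text{(a)}\quad 2\kappa>\tau\gamma_{\max}\frac{\beta_{\max}^2+4\ell_{\max}^2}{\beta_{\min}^2}\ge\tau\gamma\Big(1+\frac{4\ell^2}{\beta^2}\Big),\qquad\quad\text{(b)}\quad \kappa>\tau\gamma_{\max}\ge\tau\gamma .$$

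By Theorem 3.1 there is no eigenvalue with $|\lambda|\ge1$, so $\rho(\mathscr H(\omega,\tau))<1$. □

**Remark 3.1.** The conditions for an individual eigenpair in [6, Theorem 3.2] also follow, by taking the contrapositive of Theorem 3.1. Indeed, $\ell$ is the imaginary part of $x^*Lx/x^*Dx$, denoted there by $\alpha_{\mathrm i}$. Eigenvectors with $B^Tx=0$ are included, since we never divide by $\gamma$ in proving Theorem 3.1.

## 4. An Illustrative Example

The following example, which is not needed for the proof, shows that the upper bounds on $\tau$ in (a) and on $\omega$ in (b) must be strict.

**Example 4.1.** Let $A$ be the $2\times2$ identity matrix, $B=(1,0)^T$, $Q=1$ and $C=\delta\ge0$. Then $\beta_{\min}=\beta_{\max}=\gamma_{\max}=1$, $\ell_{\max}=0$ and

$$\mathscr H(\omega,\tau)=\begin{pmatrix}1-\omega&0&-\omega\\0&1-\omega&0\\ \tau(1-\omega)&0&1-\tau\delta-\tau\omega\end{pmatrix},$$

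whence

$$\det\big(I+\mathscr H(\omega,\tau)\big)=(2-\omega)\big[(2-\omega)(2-\tau\delta)-\tau\omega\big].$$

Thus $-1$ is an eigenvalue when $\delta=0$ and $\tau=2(2-\omega)/\omega$, and also when $\tau\delta=1$ and $\omega=2/(1+\tau)$. These are the two endpoints in Theorem 3.2, and both correspond to $s=0$ in (3.2).

## 5. Conclusion

Both parts of the convergence theorem of Huang & Ma, for $C=0$ and for $C=\delta Q$ with $\tau\delta=1$, follow from equation (3.2) and the sign of $\operatorname{Re}s$. In that equation the nonsymmetry of the SOR sweep appears only through the imaginary constant $-2\mathrm i\ell$. This explains why $\ell_{\max}$ enters the first condition, where both parts of (3.2) are used, and is absent from the second, where the real part suffices.
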